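\documentclass[aps,prl,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A short proof that mutual information rates resolve\\ linear multiscale interaction trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent When coupled processes relax at very different speeds, the information shared by their trajectories can reveal which process drives which. Raiola, Nicoletti, and Busiello proved this for fully observed, stationary, linear Langevin systems with independent noises. Given the order of the timescales, an interaction forest is determined by the zeros of the conditional mutual information rates and by the behavior of the ordinary rates at infinite timescale separation. In this work, we give a shorter proof of their theorem, with the same constants. We measure time in units of the sender of a link, whether it is the slower or the faster end. The spectra of all competing inputs then vanish pointwise, and one application of Fatou's lemma covers both directions. The proof needs no sums over paths and no tail estimates, and it holds for all acyclic networks with at most one directed path between any two nodes. For forests without forks, it reduces the reconstruction from ordinary rates alone to a transitive reduction.
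\end{abstract}

\maketitle

\noindent Ecosystems, signaling pathways, and neural circuits all contain degrees of freedom (dofs) whose relaxation times differ by orders of magnitude \cite{hastings,brandman,gao}. In such systems, a \emph{feedback} interaction, from a slow dof to a fast one, has different statistical effects from a \emph{direct} interaction, which runs from fast to slow \cite{nicoletti}. This asymmetry can be used to infer the direction of a coupling.

A natural observable for this purpose is the mutual information per unit time between two trajectories. For the stationary Gaussian processes considered here, with spectral matrix $S(\omega)$, this rate is \cite{tostevin,komaee}
\begin{equation}
R_{kl}=-\frac{1}{4\pi}\int d\omega\,\log(1-\phi_{kl}),
\quad
\phi_{kl}=\frac{|S_{kl}|^2}{S_{kk}S_{ll}},
\label{eq:rate}
\end{equation}
where $\phi_{kl}$ is the coherence and all frequency integrals run over the real line. The rate $R_{kl|-kl}$, conditioned on all other trajectories, is given by the same formula with $P=S^{-1}$ in place of $S$ \cite{dahlhaus}.

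Raiola, Nicoletti, and Busiello \cite{RNB} recently showed that these two rates identify a tree of linearly coupled dofs with separated timescales. The central step is to control the rate of a single link in the presence of the rest of the tree. Their argument, the only one we know of, expands the spectra over directed paths and bounds their tails uniformly above a cutoff. It then estimates two different integrals, one for each type of link. In this work, we replace these steps by one pointwise limit. Besides Eq.~\eqref{eq:rate} and its conditional version, the only result we quote is Fatou's lemma: $\liminf\int f_n\geq\int\liminf f_n$ for measurable $f_n\geq0$.

The idea can be seen with two dofs, a sender $x_\rS$ and a receiver $x_\rR$, joined by a link $x_\rS\Rightarrow x_\rR$ of strength $a\neq0$:
\begin{equation}
\begin{aligned}
\tau_\rS\dot x_\rS&=-x_\rS+\sqrt{2D_\rS\tau_\rS}\,\xi_\rS,\\
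\tau_\rR\dot x_\rR&=-x_\rR+a\,x_\rS+\sqrt{2D_\rR\tau_\rR}\,\xi_\rR .
\end{aligned}
\end{equation}
Here and below, the $\xi_k$ are independent unit Gaussian white noises and $D_k>0$. As in Ref.~\cite{RNB}, we study the rescaled rate $\hat R_{kl}=\max\{\tau_k,\tau_l\}R_{kl}$. It is dimensionless, so we may compute it in any unit of time. We choose $\tau_\rS=1$, which gives
\begin{equation}
\phi_{\rS\rR}=\frac{a^2\sigma}{2D_\rR\tau_\rR+a^2\sigma},
\qquad
\sigma(\omega)=\frac{2D_\rS}{1+\omega^2}.
\label{eq:pair}
\end{equation}
Since $-\log(1-\phi)\geq\phi$, the integral of $\max\{1,\tau_\rR\}\phi_{\rS\rR}$ bounds $4\pi\hat R_{\rS\rR}$ from below. This integrand has a limit in both regimes:
\begin{itemize}
\item[(i)] For a direct link, $\tau_\rR\to\infty$, it tends to $a^2\sigma/(2D_\rR)$, whose integral is positive.
\item[(ii)] For a feedback link, $\tau_\rR\to0$, it tends to $1$, whose integral is infinite.
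\end{itemize}
Embedding the pair in a tree leaves both limits unchanged. A much faster dof spreads its finite power over a very wide band, while a much slower one concentrates it near $\omega=0$. Neither leaves any power at a fixed $\omega\neq0$. Fatou's lemma needs only this pointwise information, so we do not have to track where the remaining power goes.

Now let $N$ dofs be in the stationary state of
\begin{equation}
\tau_k\dot x_k=-x_k+\sum_j a_{kj}x_j+\sqrt{2D_k\tau_k}\,\xi_k ,
\label{eq:model}
\end{equation}
with $a_{kk}=0$ and $\tau_{k+1}/\tau_k=r>1$. The real couplings $a_{kj}$ and the $D_k$ do not depend on $r$. If $a_{kj}\neq0$, there is a link $x_j\Rightarrow x_k$, and $x_j$ is a \emph{driver} of $x_k$. We assume that the network is a \emph{multitree}: it has no directed cycle, and at most one directed path joins any two dofs. Every tree or forest with one direction on each edge is a multitree.

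The label $\mathcal L_{kl}$ is $0$ if $\hat R_{kl}\to0$ as $r\to\infty$, $2$ if $\hat R_{kl}\to\infty$, and $1$ otherwise. These labels form the Mutual Information Rate matrix for Multiscale Observables (MIRMO) of Ref.~\cite{RNB}. We also define constants $v_k$, independent of $r$, by the recursion $v_k=D_k+\sum_ja_{kj}^2v_j$.

\medskip
\noindent\textbf{Reconstruction theorem.} \emph{For the stationary dynamics \eqref{eq:model} on a multitree, the following hold.}

(a) \emph{A link $x_\rS\Rightarrow x_\rR$ has label $2$ if $\tau_\rS>\tau_\rR$. It has label $1$ if $\tau_\rS<\tau_\rR$, and in this case}
\begin{equation}
\frac{a_{\rR\rS}^2D_\rS}{4D_\rR}
\leq\liminf_{r\to\infty}\hat R_{\rS\rR}
\leq\sup_{r>1}\hat R_{\rS\rR}
\leq\frac{a_{\rR\rS}^2v_\rS}{4D_\rR}.
\label{eq:bounds}
\end{equation}

(b) \emph{At any finite $r$, two dofs $x_k$ and $x_l$ are linked if and only if $R_{kl|-kl}>0$ and $R_{kl}>0$. The last condition may be replaced by $\mathcal L_{kl}\neq0$.}

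\emph{Hence, given the order of the timescales, the MIRMO and the zeros of the conditional rates determine the directed network among all multitrees, whatever the values of the couplings and diffusion coefficients.}
\medskip

For forests, this is the theorem of Ref.~\cite{RNB}, including the constants in Eq.~\eqref{eq:bounds}. The full proof is in the End Matter. The larger class requires no extra work, and it contains dense networks. For example, letting every dof in one half of the system drive every dof in the other half gives $\lfloor N^2/4\rfloor$ links.

Reference~\cite{RNB} also shows that the MIRMO alone suffices among \emph{fork-free} forests, in which each dof drives at most one other. The proof there removes the slowest nodes one by one and then reattaches them. We obtain this result from an explicit rule. Draw an arrow from the faster to the slower dof for each label $1$, and from the slower to the faster for each label $2$. Then discard every arrow that can be bypassed by a directed chain of two or more arrows. For a fork-free forest, this operation, the transitive reduction \cite{aho}, returns the network.

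In summary, on the timescale of its sender, a link in a multitree has the coherence of an isolated pair up to vanishing terms. This observation gives the lower bounds for direct and feedback links together, and it removes the path expansion, the cutoff, and the $r$-dependent integrals from the proof. It also makes a classification of the cross-spectra unnecessary.

Several ingredients are due to earlier work. The reconstruction criterion, the formula for the coherence of a link, and the upper bound on its rate are from Ref.~\cite{RNB}, and we rederive them below. That bound is a form of the wide-band limit of the Gaussian channel \cite{shannon}. The independence of the drivers of a common target underlies the polytree algorithm of Rebane and Pearl \cite{rebane}. The support of $P$ was described by Materassi and Salapaka \cite{salapaka}, and Talukdar \emph{et al.} used the fact that common targets contribute only real terms \cite{talukdar}. The decrease of coherence along the paths of a tree appears in Ref.~\cite{innocenti}. Kinnear and Mazumdar studied multitrees under the name of strongly causal graphs. Under a non-cancellation assumption, they recovered them from pairwise Granger tests by discarding candidate links spanned by a path \cite{kinnear}. Our contributions are the pointwise argument for the labels and the observation that, without forks, the labels orient every pair on which they are nonzero.

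The argument has two limitations. It gives no speed of divergence for a feedback link, whereas the estimates of Ref.~\cite{RNB} imply a lower bound of order $\sqrt r$; the theorem does not involve this speed. Moreover, as in the original theorem, the rates are exact, the dynamics is linear, and all dofs are observed. We make no claim about finite trajectories or about uniqueness among arbitrary networks.

\begin{thebibliography}{99}
\bibitem{hastings} A. Hastings, Timescales, dynamics, and ecological understanding, Ecology \textbf{91}, 3471 (2010).
\bibitem{brandman} O. Brandman and T. Meyer, Feedback loops shape cellular signals in space and time, Science \textbf{322}, 390 (2008).
\bibitem{gao} R. Gao, R. L. van den Brink, T. Pfeffer, and B. Voytek, Neuronal timescales are functionally dynamic and shaped by cortical microarchitecture, eLife \textbf{9}, e61277 (2020).
\bibitem{nicoletti} G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X \textbf{14}, 021007 (2024).
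\bibitem{tostevin} F. Tostevin and P. R. ten Wolde, Mutual information between input and output trajectories of biochemical networks, Phys. Rev. Lett. \textbf{102}, 218101 (2009).
\bibitem{komaee} A. Komaee, Mutual information rate between stationary Gaussian processes, Results Appl. Math. \textbf{7}, 100107 (2020).
\bibitem{dahlhaus} R. Dahlhaus, Graphical interaction models for multivariate time series, Metrika \textbf{51}, 157 (2000).
\bibitem{RNB} A. Raiola, G. Nicoletti, and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554 (2026).
\bibitem{aho} A. V. Aho, M. R. Garey, and J. D. Ullman, The transitive reduction of a directed graph, SIAM J. Comput. \textbf{1}, 131 (1972).
\bibitem{shannon} C. E. Shannon, Communication in the presence of noise, Proc. IRE \textbf{37}, 10 (1949).
\bibitem{rebane} G. Rebane and J. Pearl, The recovery of causal poly-trees from statistical data, in \emph{Uncertainty in Artificial Intelligence} (1987).
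\bibitem{salapaka} D. Materassi and M. V. Salapaka, On the problem of reconstructing an unknown topology via locality properties of the Wiener filter, arXiv:1004.0273 (2010).
\bibitem{talukdar} S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov, and M. V. Salapaka, Physics informed topology learning in networks of linear dynamical systems, arXiv:1809.10535 (2018).
\bibitem{innocenti} D. Materassi and G. Innocenti, Topological identification in networks of dynamical systems, arXiv:0804.2441 (2008).
\bibitem{kinnear} R. J. Kinnear and R. R. Mazumdar, Graph topological aspects of Granger causal network learning, arXiv:1911.07121 (2019).
\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large End Matter}
\end{center}
\twocolumngrid

\subsection{The label of a link depends only on its direction}

\noindent The \emph{ancestors} of $x_k$ are $x_k$ itself and all dofs with a directed path to it. Since the network is acyclic, Eq.~\eqref{eq:model} can be solved one dof at a time, drivers first. All inductions below follow this order. In particular, the stationary state exists, and each dof depends only on the noises of its ancestors.

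Two drivers of $x_k$ have no common ancestor, since it would reach $x_k$ by two paths. Also, $x_k$ is an ancestor of none of its drivers. Therefore \emph{the drivers of $x_k$ and the noise $\xi_k$ are mutually independent}. With $q_k=2D_k\tau_k$, the Fourier transform of Eq.~\eqref{eq:model} then gives
\begin{equation}
(1+\omega^2\tau_k^2)\,S_{kk}=q_k+\sum_ja_{kj}^2S_{jj}.
\label{eq:balance}
\end{equation}
For a link $x_\rS\Rightarrow x_\rR$ with $a=a_{\rR\rS}$, it also gives $(1+\ii\omega\tau_\rR)S_{\rR\rS}=aS_{\rS\rS}$, so that
\begin{equation}
\phi_{\rS\rR}=\frac{a^2S_{\rS\rS}}{q_\rR+\sum_ja_{\rR j}^2S_{jj}}>0 .
\label{eq:share}
\end{equation}

\noindent\textbf{Upper bound.} Divide Eq.~\eqref{eq:balance} by $1+\omega^2\tau_k^2\geq1$ and integrate. By induction, $\int S_{kk}\,d\omega\leq2\pi v_k$. Equation~\eqref{eq:share} gives $-\log(1-\phi_{\rS\rR})\leq\phi_{\rS\rR}/(1-\phi_{\rS\rR})\leq a^2S_{\rS\rS}/q_\rR$. Hence, for every link and every $r$,
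\begin{equation}
\tau_\rR R_{\rS\rR}\leq\frac{a^2v_\rS}{4D_\rR}.
\label{eq:upper}
\end{equation}

\noindent\textbf{Lower bound.} Set $\tau_\rS=1$, fix $\omega\neq0$, and let $r\to\infty$. For $k\neq\rS$, $\tau_k$ tends to $0$ or to $\infty$, and in both cases $q_k/(1+\omega^2\tau_k^2)\to0$. By induction on Eq.~\eqref{eq:balance},
\begin{equation}
S_{kk}\to0\quad\text{unless $x_\rS$ is an ancestor of $x_k$.}
\label{eq:silent}
\end{equation}
This applies to all drivers of $x_\rS$, so $S_{\rS\rS}\to\sigma=2D_\rS/(1+\omega^2)$. It also applies to all drivers of $x_\rR$ other than $x_\rS$. Equation~\eqref{eq:share} thus becomes
\begin{equation}
\phi_{\rS\rR}=\frac{a^2\sigma+o(1)}{2D_\rR\tau_\rR+a^2\sigma+o(1)}.
\end{equation}
Consequently, $\max\{1,\tau_\rR\}\phi_{\rS\rR}$ tends to $a^2\sigma/(2D_\rR)$ if $\tau_\rR\to\infty$, and to $1$ if $\tau_\rR\to0$. By $-\log(1-\phi)\geq\phi$ and Fatou's lemma,
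\begin{align}
\liminf_{r\to\infty}\hat R_{\rS\rR}
&\geq\frac1{4\pi}\int d\omega\lim_{r\to\infty}\max\{1,\tau_\rR\}\,\phi_{\rS\rR}\nonumber\\
&=\begin{cases}
a^2D_\rS/(4D_\rR)&\text{direct link},\\
\infty&\text{feedback link}.
\end{cases}
\label{eq:fatou}
\end{align}
Equations~\eqref{eq:upper} and \eqref{eq:fatou} prove part (a).

\subsection{The labels and the conditional rates determine the network}

\noindent\textbf{Conditional rate.} In matrix form, Eq.~\eqref{eq:model} gives $P=B^\dagger\,\mathrm{diag}(q_k^{-1})\,B$, where $B_{kl}=(1+\ii\omega\tau_k)\delta_{kl}-a_{kl}$. For $k\neq l$,
\begin{equation}
P_{kl}=\sum_j\frac{a_{jk}a_{jl}}{q_j}
-a_{kl}\frac{1-\ii\omega\tau_k}{q_k}
-a_{lk}\frac{1+\ii\omega\tau_l}{q_l}.
\label{eq:P}
\end{equation}
Since $P$ is continuous and positive definite, $R_{kl|-kl}>0$ exactly when $P_{kl}$ is not identically zero.

\noindent\textbf{Reconstruction.} If $x_k$ and $x_l$ are linked, exactly one of $a_{kl}$ and $a_{lk}$ is nonzero. Then $\mathrm{Im}\,P_{kl}\neq0$ for $\omega\neq0$, so $R_{kl|-kl}>0$. Moreover, $R_{kl}>0$ by Eq.~\eqref{eq:share}, and $\mathcal L_{kl}\neq0$ by part (a). If they are not linked but $R_{kl|-kl}>0$, Eq.~\eqref{eq:P} shows that they drive a common dof. They are then independent for every $r$, so $R_{kl}=0$ and $\mathcal L_{kl}=0$. This proves part (b). Part (b) locates the links and part (a) orients them, which completes the proof of the theorem. \hfill$\square$

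\medskip
\noindent\textbf{Fork-free forests.} We now prove the separate rule that uses the MIRMO alone. By part (a), every link is drawn as an arrow with the correct direction. We claim that, conversely, every arrow runs from the start to the end of a directed path of the network.

A pair with a nonzero label is dependent, so it has a common ancestor. Without forks, the descendants of that ancestor lie on one directed path. The pair is therefore joined by a directed path, say from $x_\rS$ to $x_\rR$. For each link $x_j\Rightarrow x_k$ on it, the ancestors of $x_\rS$ are ancestors of $x_j$, so $x_\rS$ is independent of $\xi_k$ and of the other drivers of $x_k$. Thus $(1+\ii\omega\tau_k)S_{k\rS}=a_{kj}S_{j\rS}$. With Eqs.~\eqref{eq:balance} and \eqref{eq:share}, this reads $\phi_{\rS k}=\phi_{\rS j}\phi_{jk}$, and so
\begin{equation}
\phi_{\rS\rR}=\prod_{j\Rightarrow k\text{ on the path}}\phi_{jk}.
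\label{eq:product}
\end{equation}
Let $x_m$ be the slowest dof on the path.

If $m\neq\rS$, bound the product by the factor of the link entering $x_m$. Equation~\eqref{eq:upper} for that link gives $R_{\rS\rR}=O(1/\tau_m)$. The label is therefore $0$ if $m\neq\rR$, and at most $1$ if $m=\rR$.

If $m=\rS$, set $\tau_\rS=1$ and fix $\omega\neq0$. For each link of the path, $\tau_k\to0$, and the spectra of the other drivers of $x_k$ vanish by Eq.~\eqref{eq:silent}. Starting from $S_{\rS\rS}\to\sigma$, Eq.~\eqref{eq:balance} gives $\lim S_{kk}=a_{kj}^2\lim S_{jj}>0$ along the path. By Eq.~\eqref{eq:share}, every factor in Eq.~\eqref{eq:product} then tends to $1$, and Fatou's lemma gives label $2$.

Thus label $1$ implies $\tau_\rS<\tau_\rR$, and label $2$ implies $\tau_\rS>\tau_\rR$. In both cases the arrow points from $x_\rS$ to $x_\rR$, as claimed. An arrow that is not a link is therefore bypassed by the links of its path. A link cannot be bypassed, because expanding the chain of arrows would give a second directed path between its ends. The arrows that remain are exactly the links. \hfill$\square$

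\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\noindent The two remarks below are not used in the proofs above. Let $g_{kj}$ be the product of the couplings on the directed path from $x_j$ to $x_k$, with $g_{kk}=1$, and with $g_{kj}=0$ if there is no such path.

\section{Rates of unlinked pairs in a forest}

\noindent Reference~\cite{RNB} also lists which rates are positive for the unlinked pairs of a forest at finite $r$. We recover this list as follows. Such a pair has at most one common target, so Eq.~\eqref{eq:P} has at most one nonzero term. Hence $R_{kl|-kl}>0$ exactly when a common target exists. For the ordinary rate, $S_{kl}(0)=\sum_jq_jg_{kj}g_{lj}$. In a nonzero term, the links shared by the two paths appear squared, and the others form the undirected path between $x_k$ and $x_l$. All nonzero terms therefore have the same sign. By continuity, $R_{kl}>0$ if there is a common ancestor, and otherwise the two dofs are independent.

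\section{The rescaled rate of a direct link converges}

\noindent For a direct link of strength $a$ in a multitree, Eq.~\eqref{eq:bounds} can be sharpened to
\begin{equation}
\lim_{r\to\infty}\hat R_{\rS\rR}=\frac{a^2}{4D_\rR}\sum_{k\in\mathcal K}g_{\rS k}^2D_k ,
\label{eq:limit}
\end{equation}
where $\mathcal K$ consists of the ancestors of $x_\rS$ that are faster than $x_\rR$ and are the slowest dof on their own path to $x_\rS$.

To see this, put $z=a^2S_{\rS\rS}/q_\rR$ and $w=-\log(1-\phi_{\rS\rR})/z$. Equation~\eqref{eq:share} gives
\begin{equation}
\frac{q_\rR}{q_\rR+\sum_ja_{\rR j}^2S_{jj}}\leq w\leq\frac{\log(1+z)}{z}\leq1 .
\label{eq:w}
\end{equation}
For an ancestor $x_k$ of $x_\rS$, let $h_k\leq1$ be the product of $(1+\omega^2\tau_j^2)^{-1}$ over the dofs $x_j\neq x_k$ on its path to $x_\rS$. Iterating Eq.~\eqref{eq:balance} in $\hat R_{\rS\rR}=(\tau_\rR/4\pi)\int wz\,d\omega$ gives a sum over these ancestors,
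\begin{equation}
\hat R_{\rS\rR}=\frac{a^2}{4D_\rR}\sum_kg_{\rS k}^2D_k\int\frac{\tau_k\,d\omega}{\pi(1+\omega^2\tau_k^2)}\,h_k\,w .
\end{equation}
Evaluate the $k$th integral in units where $\tau_k=1$, and fix $\omega\neq0$. All spectra stay bounded as $r\to\infty$, by Eq.~\eqref{eq:balance} and $q_j/(1+\omega^2\tau_j^2)\leq D_j/|\omega|$. If $x_k$ is not the slowest dof on its path, $h_k\to0$. Otherwise $h_k\to1$, and $S_{\rS\rS}\geq2D_kg_{\rS k}^2h_k/(1+\omega^2)$ stays away from zero. In that case, Eq.~\eqref{eq:w} gives $w\to1$ if $\tau_\rR\to\infty$ and $w\to0$ if $\tau_\rR\to0$. Dominated convergence yields Eq.~\eqref{eq:limit}.

With unit couplings and diffusion coefficients, Eq.~\eqref{eq:limit} gives $\hat R_{13}\to1/2$ for $x_2\Rightarrow x_1\Rightarrow x_3$ and $\hat R_{12}\to1/4$ for $x_3\Rightarrow x_1\Rightarrow x_2$. Both agree with the three-node values computed in Ref.~\cite{RNB}.

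\end{document}
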